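# Linearly Separating Boxes with a Fixed Feature Map Takes Θ(5^d) Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every finite set of points in $\mathbb R^d$ can be mapped into $\mathbb R^{2d+1}$ so that all of its labelings by axis-parallel boxes become linearly separable. A reduction between representation classes, however, must choose its map before it sees the sample. We show that the least dimension of a single map that works for all finite samples lies between $5^d-2^d$ and $2\cdot 5^d$. The lower bound assumes no regularity of the map, and it holds already for rational points of unbounded precision. Hence, in Warmuth's unit-cost framework, boxes do not freely reduce to halfspaces, although no finite set of words witnesses this. We also show that open rectangles in the plane reduce to halfspaces freely, but not by any polynomial time algorithm that uses arithmetic operations and comparisons.

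## 1 Introduction

A common way to learn a concept class is to transform the examples until the concepts become halfspaces. Pitt and Warmuth [12] formalized such transformations as reductions between representation classes. Warmuth [14] then introduced *free* reductions, which need not be computable, and characterized them by the dichotomies that the classes induce. His main application was that a class of VC dimension one does not reduce to axis-parallel boxes. It follows that halfspaces do not reduce to boxes either. We study the opposite direction (definitions are given in Section 2).

At first sight this direction is easy. Every finite subset of $\mathbb R^d$ has an embedding in dimension $2d+1$ that turns boxes into halfspaces (reviewed in Section 3). Thus no argument about a finite matrix of labels can prove a larger lower bound. But the embedding depends on the finite set, whereas a reduction must use one map for all samples.

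Let $D(d)$ be the least dimension of a map on $\mathbb R^d$ under which every finite sample labeled by a box is linearly separable. Our main result is

$$5^d-2^d\ \le\ D(d)\ \le\ 2\cdot 5^d .$$

To our knowledge, only the linear lower bound given by the VC dimension was known, and $D(2)$ was not known to be finite. The upper bound uses two Cantor-type functions that compare real numbers at all scales at once (Section 4). For the lower bound we first count the dimensions used up by each face of a box when the map is continuous and satisfies a uniformity condition (Section 5). A Baire category argument then removes both assumptions (Section 6). The bound holds on every domain that is dense in some open set, such as the points with finite binary expansions.

These results mark two limits of the method of [14] (Section 7). First, its characterization cannot be restricted to finite sets of words, even for boxes and halfspaces. Second, it does not characterize efficient reducibility. Warmuth remarked that the time bound on a reduction seems difficult to exploit in proving non-reductions. For algorithms over the reals that use arithmetic and comparisons, we show that the time bound alone prevents open rectangles from reducing to halfspaces. We end with open problems (Section 8).

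## 2 Free reductions and separating maps

A representation class $R$ assigns to each representation $r$, which is a word, a concept $c(r)$, which is a set of words.

**Definition 2.1** [12,14] *The class $R_1$ is* freely reducible *to $R_2$, written $R_1\sqsubseteq R_2$, if there are a word transformation $f$ and a representation transformation $g$ with the following properties. For all $s,n\in\mathbb N$, all $r\in R_1$ of length at most $s$, and all words $x$ of length at most $n$,*

$$x\in c_1(r)\iff f(x,s,n)\in c_2(g(r,n)), \tag{1}$$

*and the lengths of $f(x,s,n)$ and $g(r,n)$ are bounded by a polynomial in $s$ and $n$. We write $R_1\trianglelefteq R_2$ if $f$ can also be computed in polynomial time.*

**Conventions:** As in [14], a real number is one symbol, so a point of $\mathbb R^d$ is a word of length $d$. An algorithm is deterministic, may contain finitely many real constants, and performs $+,-,\times,/$ and comparisons at unit cost. Boxes are closed unless we say otherwise.

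We use the following classes.

- $R_\Box$: the word $a_1b_1\cdots a_db_d$ represents the box $\prod_i[a_i,b_i]\subseteq\mathbb R^d$.
- $R_{open}$: the same word represents the open box $\prod_i(a_i,b_i)$.
- $R_{rect}$: the restriction of $R_{open}$ to $d=2$.
- $R_{HS}$: a list of coefficients and a flag represent an open or closed affine halfspace in some $\mathbb R^D$.

The next notion does not depend on how boundary points are treated.

**Definition 2.2** *Let $X\subseteq\mathbb R^d$. A map $\phi:X\to\mathbb R^D$ is* separating *if for every finite $Z\subseteq X$ and every box $c$ there is a vector $w$ such that $\langle\phi(x),w\rangle$ is positive on $Z\cap c$ and negative on $Z\setminus c$.*

Open boxes induce the same labelings of a finite set as closed boxes, so either kind may be used here.

**Lemma 2.3** *Suppose that $f$ and $g$ satisfy (1), with target $R_{HS}$, for all points of $X\subseteq\mathbb R^d$ and all closed boxes, or all open boxes, in $\mathbb R^d$. Then $x\mapsto(f(x,2d,d),1)$ is a separating map on $X$.*

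**Proof:** Any two points lie in a common box, so their images lie in a common halfspace and have the same length. On a finite set, a small change of the threshold makes all inequalities strict. The constant feature accounts for the threshold and for the all-negative labeling. □

**Lemma 2.4** *Let $\phi$ be separating on a nonempty set $X$, and let $c$ be a box. There is a unit vector $w$ in the span of $\phi(X)$ such that $\langle\phi(x),w\rangle\ge0$ on $X\cap c$ and $\langle\phi(x),w\rangle\le0$ on $X\setminus c$.*

**Proof:** For a nonempty finite $Z\subseteq X$, consider the unit vectors in the span that satisfy these inequalities on $Z$. They form a compact set. It is nonempty, since we may project a vector from Definition 2.2 onto the span and normalize it. These sets have the finite intersection property, so they have a common element. □

## 3 Maps that depend on the sample

Ben-David and Litman [5] studied embeddings between concept classes and distinguished embedding a class from embedding each of its finite restrictions. For boxes the second task has a folklore solution.

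**Theorem 3.1** *Every finite $X\subseteq\mathbb R^d$ has a separating map into $\mathbb R^{2d+1}$, one of whose features is constant.*

**Proof:** Replace each coordinate by its rank among the values occurring in that coordinate. We may then assume that all points and endpoints are integers. Put $\lambda=2d+1$ and consider

$$1-\sum_{i=1}^d\left(\lambda^{2(a_i-x_i)-1}+\lambda^{2(x_i-b_i)-1}\right).$$

Inside the box each of the $2d$ terms is at most $1/\lambda$. Outside the box some term is at least $\lambda$. The expression is linear in the features $1,\lambda^{\pm2x_1},\dots,\lambda^{\pm2x_d}$. □

The usual lower bounds for embeddings in halfspaces exhibit a finite matrix of large sign-rank. This is true of the counting arguments in [1,4], of Forster's bound [9], of the bound for DNF in [13], and of the bounds for intersections in [6,7]. By Theorem 3.1, such a matrix cannot give more than $2d+1$ for boxes. Topological methods have been applied to more general reductions in [8]. Our argument instead examines the map at points very close to a face of a box.

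## 4 A map that is independent of the sample

Beigel, Reingold and Spielman [3] represent a conjunction by adding rational approximations of the sign function and clearing denominators. The degree of such an approximation grows with the range of scales that it must cover. We avoid this growth by first moving the real line into a Cantor set. Raising distances to a power in this way is in the spirit of Assouad's embeddings [2].

**Lemma 4.1** *Let $0<\eta\le1/100$. There are functions $u,v:\mathbb R\to[0,1]$, with $u$ strictly increasing, such that for all $x\ne a$ the number*

$$\sigma(x,a)=\frac{v(x)-v(a)}{(u(x)-u(a))^2}$$

*differs from $\operatorname{sgn}(x-a)$ by at most $10\eta\,|u(x)-u(a)|$.*

**Proof:** Fix an increasing bijection from $\mathbb R$ to $(0,1)$. Let $x^{(1)},x^{(2)},\dots$ be the binary digits of the image of $x$, using expansions that do not end in all ones. Put $\epsilon_1=1/2$ and $\epsilon_{k+1}=\eta\epsilon_k^2$, and define

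$$u(x)=\sum_k x^{(k)}\epsilon_k,\qquad v(x)=\sum_k x^{(k)}\epsilon_k^2 .$$

Since $\sigma$ is antisymmetric, assume $x>a$. At the first position $k$ where the digits differ, $x^{(k)}=1$ and $a^{(k)}=0$. We have $\sum_{l>k}\epsilon_l\le2\eta\epsilon_k^2$, and therefore

$$u(x)-u(a)=\epsilon_k(1+\delta_1),\qquad v(x)-v(a)=\epsilon_k^2(1+\delta_2),$$

where $|\delta_1|,|\delta_2|\le2\eta\epsilon_k\le1/100$. Thus $u$ is strictly increasing, and

$$|\sigma(x,a)-1|=\left|\frac{1+\delta_2}{(1+\delta_1)^2}-1\right|\le8\eta\epsilon_k\le10\eta\,(u(x)-u(a)).\qquad\Box$$

**Theorem 4.2** *There is a map $\phi:\mathbb R^d\to\mathbb R^{2\cdot5^d}$ with the following property. For every nonempty open box $\prod_i(a_i,b_i)$ there is a vector $w$ such that $\langle\phi(x),w\rangle$ is positive in the box, zero whenever $x_i\in\{a_i,b_i\}$ for some $i$, and negative elsewhere. In particular, $\phi$ is separating.*

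**Proof:** Apply Lemma 4.1 with $\eta=1/(100d)$. First consider one interval $(a,b)$ and one real $x$. Write $\xi=u(x)$, $\alpha=u(a)$, $\beta=u(b)$ and $\Delta=\beta-\alpha\in(0,1]$. Define

$$Q=(\xi-\alpha)^2(\xi-\beta)^2,$$

$$P=\frac{(v(x)-v(a))(\xi-\beta)^2-(v(x)-v(b))(\xi-\alpha)^2-2Q}{\Delta}.$$

Both vanish if $x\in\{a,b\}$. Otherwise $Q>0$ and

$$\frac PQ=\frac{\sigma(x,a)-\sigma(x,b)-2}{\Delta}.$$

If $a<x<b$, then $|\xi-\alpha|+|\xi-\beta|=\Delta$, so $|P/Q|\le10\eta=1/(10d)$. If $x\notin[a,b]$, then $|\sigma(x,a)-\sigma(x,b)|\le20\eta\le1$, so $P/Q\le-1$.

Let $P_i,Q_i$ be these quantities for coordinate $i$, and put

$$K=\frac12\prod_iQ_i+\sum_iP_i\prod_{j\ne i}Q_j .$$

If some $x_i$ equals $a_i$ or $b_i$, then $K=0$. Otherwise $K$ has the sign of $\frac12+\sum_iP_i/Q_i$. This number is at least $0.4$ in the box and at most $-0.4$ outside it.

It remains to write $K$ as an inner product in dimension $2\cdot5^d$. Return to one coordinate and expand $Q=\sum_{k=0}^4q_k\xi^k$, where $q_4=1$ and $q_3=-2(\alpha+\beta)$. The coefficient of $v(x)$ in $P$ is $-(2\xi-\alpha-\beta)$. Hence

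$$P=-v(x)\left(2\xi q_4+\tfrac12q_3\right)+\sum_{k=0}^4p_k\xi^k,$$

where the $p_k$ and $q_k$ depend only on $a$ and $b$. Let $z$ be an indeterminate, and set

$$e_0=1,\quad e_1=\xi,\quad e_2=\xi^2,\quad e_3=\xi^3-\tfrac12zv(x),\quad e_4=\xi^4-2z\xi v(x).$$

Then $Q+zP\equiv\sum_{k=0}^4e_k(q_k+zp_k)\pmod{z^2}$. Multiplying over the coordinates gives

$$\prod_i(Q_i+zP_i)\equiv\sum_{m=1}^{5^d}(\Phi_m+z\Phi'_m)(\Psi_m+z\Psi'_m)\pmod{z^2}.$$

Here the reals $\Phi_m,\Phi'_m$ depend only on the point, and $\Psi_m,\Psi'_m$ depend only on the box. Now $K$ is half the constant term plus the coefficient of $z$, so

$$K=\sum_m\left(\Phi_m\left(\tfrac12\Psi_m+\Psi'_m\right)+\Phi'_m\Psi_m\right).$$

Take $\phi=(\Phi_m,\Phi'_m)_m$. This map is separating, because every labeling of a finite set by a box is also induced by a nonempty open box whose endpoints avoid all coordinates of the set. □

## 5 Techniques for counting dimensions

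The number five has a simple source. A polynomial that vanishes at $a$ and $b$ without changing sign needs two double roots, and hence five coefficients. We will find that the function representing a box must vanish on the whole hyperplane through each face, also where its sign does not change. This section shows that such zeros cost a factor of five per coordinate. No derivatives are available, so the following property takes the place of analyticity.

**Definition 5.1** *A* grid *is a finite product of sets, each a dense subset of a nonempty open interval, with the Euclidean topology. A* line *of a grid is obtained by fixing all variables but one. A continuous map from a grid to a Euclidean space is* uniform *if, on each line, the images of all nonempty relatively open subsets have the same linear span.*

*A* kernel of dimension $D$ *is a function $K(x,y)=\langle\phi(x),\psi(y)\rangle$, where $\phi$ and $\psi$ are uniform maps from two grids to a $D$-dimensional Euclidean space. It is* nonzero *if it takes a nonzero value.*

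A product of no sets is a single point. Uniformity is preserved by fixing variables and by composing with linear maps. In particular, fixing variables in a kernel gives a kernel of the same dimension.

**Lemma 5.2** *A kernel that vanishes on a nonempty open set vanishes everywhere.*

**Proof:** Suppose that it vanishes on a product of nonempty open sets. Along a line, the kernel is a fixed linear functional applied to $\phi$ or to $\psi$. By uniformity, we may enlarge any one factor of the product to the full range of its variable. Do this for each variable in turn. □

### 5.1 Removing one face

In the next lemma $s$ is a coordinate of the point and $t$ is the position of a face. The letters $x$ and $y$ stand for the remaining variables on the two sides.

**Lemma 5.3** *Let $K(s,x;t,y)$ be a nonzero kernel of dimension $D$, where the range $J$ of $t$ is a relatively open subset of the range of $s$. Suppose that $K=0$ whenever $s=t$. Then there are $t_0\in J$, integers $p,q$ with $p+q\le D$, and kernels $L_1(x,y)$ and $L_2(x,y)$ such that:*

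1. *Fixing $s=t_0$ in $K$ gives a nonzero kernel of dimension $p$. Fixing $t=t_0$ gives a nonzero kernel of dimension $q$.*
2. *Each $L_j$ is a pointwise limit of functions $\lambda K(s,\cdot\,;t,\cdot)$ with $\lambda>0$, and at least one $L_j$ is nonzero.*
3. *$L_1+L_2$ is a kernel of dimension $D-p-q$.*

**Proof:** For $r\in J$, let $U_r$ be the span of all $\phi(r,x)$ and let $V_r$ be the span of all $\psi(r,y)$. By hypothesis $U_r\perp V_r$.

By continuity and Lemma 5.2, the values $r$ for which fixing $s=r$ leaves a nonzero kernel form a dense open subset of $J$. The same holds for fixing $t=r$. In the intersection of these two sets, choose $t_0$ to maximize $\dim U_r+\dim V_r$. Write $U=U_{t_0}$, $V=V_{t_0}$, $p=\dim U$ and $q=\dim V$. Projecting onto $U$ and onto $V$ proves part 1.

Decompose the space orthogonally as $U\oplus W\oplus V$, so that $\dim W=D-p-q$. For $r$ near $t_0$, continuity shows that the orthogonal projections $U_r\to U$ and $V_r\to V$ are onto. By the choice of $t_0$, both are bijections. Thus there are linear maps

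$$E_r:U\to W,\quad F_r:U\to V,\quad E'_r:V\to W,\quad F'_r:V\to U$$

such that

$$U_r=\{\alpha+E_r\alpha+F_r\alpha:\alpha\in U\},\qquad V_r=\{F'_r\beta+E'_r\beta+\beta:\beta\in V\}.$$

Writing $*$ for the adjoint, the relation $U_r\perp V_r$ becomes

$$F_r^*+F'_r=-E_r^*E'_r. \tag{2}$$

The right side factors through $W$, so its rank is at most $D-p-q$.

Let $\alpha_r(x)$ be the $U$-component of $\phi(r,x)$, and let $\beta_r(y)$ be the $V$-component of $\psi(r,y)$. Then

$$K(r,x;t_0,y)=\langle\alpha_r(x),F_r^*\beta_{t_0}(y)\rangle,\qquad K(t_0,x;r,y)=\langle\alpha_{t_0}(x),F'_r\beta_r(y)\rangle. \tag{3}$$

The kernel with $t=t_0$ is nonzero. By Lemma 5.2 there is therefore a sequence $r_n\to t_0$ with $F_{r_n}\ne0$. Put $\lambda_n=1/(\|F_{r_n}\|+\|F'_{r_n}\|)$. After passing to a subsequence, $\lambda_nF_{r_n}^*\to M_1$ and $\lambda_nF'_{r_n}\to M_2$, where $\|M_1\|+\|M_2\|=1$. Define

$$L_j(x,y)=\langle\phi(t_0,x),M_j\psi(t_0,y)\rangle .$$

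By (3) and continuity, these kernels are limits of the required form. They are not both zero, since the vectors $\phi(t_0,x)$ span $U$ and the vectors $\psi(t_0,y)$ span $V$. This proves part 2.

By (2), $M_1+M_2$ is a limit of maps of rank at most $D-p-q$. It therefore factors through a space of that dimension, which proves part 3. □

### 5.2 Removing all faces

For $i=1,\dots,d$, let $T_i$ be a dense subset of an open interval $I_i$. Let $A_i$ and $B_i$ be disjoint open subintervals of $I_i$, with $A_i$ on the left. We consider kernels whose first side has the variables $x_i\in T_i$, and whose second side has the variables $a_i\in T_i\cap A_i$ and $b_i\in T_i\cap B_i$.

**Definition 5.4** *Such a kernel is* bordered *if it is nonzero, vanishes whenever some $x_i\in\{a_i,b_i\}$, and is nonnegative whenever some $x_i\notin[a_i,b_i]$. A bordered kernel is* touching *if it is nonnegative everywhere.*

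**Theorem 5.5** *A touching kernel in $d$ coordinates has dimension at least $5^d$. A bordered kernel in $d$ coordinates has dimension at least $5^d-2^d$.*

**Proof:** We prove both claims by induction. For $d=0$, a nonzero kernel has dimension at least one. Let $d\ge1$ and let $K$ be bordered of dimension $D$. Put $m=5^{d-1}$. Put $e=0$ if $K$ is touching, and $e=2^{d-1}$ otherwise.

Apply Lemma 5.3 to the variables $x_1,b_1$, obtaining $t_0,p,q,L_1,L_2$. Let $K'$ be the nonzero kernel of dimension $q$ obtained by fixing $b_1=t_0$. Apply the lemma to the variables $x_1,a_1$ of $K'$, obtaining $t'_0,p',q',L'_1,L'_2$. We bound each of the five terms in

$$D=p+p'+q'+(D-p-q)+(q-p'-q'). \tag{4}$$

The numbers $p,p',q'$ are the dimensions of three nonzero kernels: $K$ with $x_1=t_0$, $K'$ with $x_1=t'_0$, and $K'$ with $a_1=t'_0$. In each case $x_1\notin[a_1,b_1]$ holds on a nonempty open set of the remaining variables. It suffices to take $b_1<t_0$, $a_1>t'_0$ and $x_1<t'_0$, respectively. By Lemma 5.2, we can fix the rest of $x_1,a_1,b_1$ in this set and keep the kernel nonzero. The result is a touching kernel in $d-1$ coordinates. Hence $p,p',q'\ge m$.

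Next we show that $D-p-q\ge m-e$. This is trivial if $d=1$ and $K$ is not touching, so exclude that case. As pointwise limits, $L_1$ and $L_2$ have the following properties.

- They vanish if $x_i\in\{a_i,b_i\}$ for some $i\ge2$.
- They are nonnegative if $x_i\notin[a_i,b_i]$ for some $i\ge2$.
- They are nonnegative everywhere if $K$ is touching.

Thus both are nonnegative on a common nonempty open set. By Lemma 5.2, one of them is positive somewhere in that set, so $L_1+L_2$ is nonzero. Fix $a_1$ at a value that keeps it nonzero. We obtain a bordered kernel in $d-1$ coordinates, which is touching if $K$ is. Its dimension is $D-p-q$, and the claim follows by induction.

The same argument for $L'_1+L'_2$, in which $a_1$ no longer occurs, gives $q-p'-q'\ge m-e$. By (4), $D\ge5m-2e$. □

## 6 The lower bound for arbitrary maps

We now extract a bordered kernel from any separating map. A *cell* is a nonempty product of bounded open intervals. A set is *meager* if it is a countable union of nowhere dense sets, and *comeager* if its complement is meager.

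We use two standard facts [10, Section 8]. By Baire's theorem, a comeager subset of a completely metrizable space is dense. By the Kuratowski–Ulam theorem, if $G$ is comeager in a product of two cells, then comeager many of its sections are comeager. The construction of a continuous limit in the next proof is a standard category argument.

**Lemma 6.1** *Let $h$ map a dense subset of a cell $\Omega\subseteq\mathbb R^n$ to the unit sphere $\Sigma$ of a Euclidean space. There are a subcell $\Omega'=\prod_jI_j$, a comeager subset $G$ of $\Omega'$, and a continuous map $\bar h:G\to\Sigma$ such that:*

1. *For each $x\in G$ there are $x_k\to x$ with $h(x_k)\to\bar h(x)$.*
2. *If $T_j$ is dense in $I_j$ for each $j$, and $\prod_jT_j\subseteq G$, then $\bar h$ is uniform on $\prod_jT_j$.*

**Proof:** We construct families $\mathcal O_0,\mathcal O_1,\dots$, each consisting of disjoint open sets whose union is dense in $\Omega$. Each $O\in\mathcal O_k$ comes with a closed set $C_O\subseteq\Sigma$ of diameter at most $2^{1-k}$ such that $h^{-1}(C_O)$ is dense in $O$. Start with $\mathcal O_0=\{\Omega\}$ and $C_\Omega=\Sigma$.

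Given $O\in\mathcal O_k$, cover $C_O$ by finitely many closed subsets of diameter at most $2^{-k}$. A finite union of nowhere dense sets is nowhere dense. So every nonempty open subset of $O$ contains a nonempty open set in which the preimage of one of these pieces is dense. Put a maximal disjoint family of such open sets into $\mathcal O_{k+1}$, each with its piece.

The set $G_0=\bigcap_k\bigcup\mathcal O_k$ is comeager. For $x\in G_0$, the sets $C_O$ with $x\in O$ are nested. Let $\bar h(x)$ be their common point. The diameter bounds show that $\bar h$ is continuous on $G_0$ and satisfies part 1.

For a subcell $\Omega'$, let $r_j(\Omega')$ be the largest dimension of the span of $\bar h(\ell\cap\Omega'\cap G_0)$, over all lines $\ell$ parallel to axis $j$. Choose $\Omega'=\prod_jI_j$ to minimize $\sum_jr_j(\Omega')$. Then each $r_j$ has the same value on all subcells of $\Omega'$. Call a line parallel to axis $j$ *good* if, on each of its open segments in $\Omega'$, the values of $\bar h$ span $r_j$ dimensions.

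We claim that comeager many lines in each direction are good. Fix an interval $I\subseteq I_j$ with rational endpoints, and let $O$ be any subcell of $\prod_{i\ne j}I_i$. The cell $O\times I$ contains $r_j$ points of $G_0$ that lie on one line parallel to axis $j$ and have independent images. By continuity, any points of $G_0$ sufficiently close to these also have independent images. Hence every nearby line that meets $G_0$ densely has full span over $I$.

Since $O$ was arbitrary, the lines that fail for $I$ lie in the union of a nowhere dense set and the set of lines that do not meet $G_0$ densely. The latter set is meager by the Kuratowski–Ulam theorem. There are countably many $I$, which proves the claim.

Let $G$ consist of the points of $G_0\cap\Omega'$ all of whose axis-parallel lines are good. It is comeager in $\Omega'$. Each line of a grid as in part 2 is a dense subset of a good line in $\Omega'$. By continuity, the grid points of any open segment give the same span as the points of $G_0$ in that segment. This span has dimension $r_j$, as does the span on the whole line. □

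Taking limits can destroy information, since all limits of point vectors might be orthogonal to all limits of box vectors. The next proof prevents this by first passing to a minimal subspace.

**Theorem 6.2** *Let $X\subseteq\mathbb R^d$ be dense in some nonempty open set. If $\phi:X\to\mathbb R^D$ is separating, then $D\ge5^d-2^d$.*

**Proof:** We consider only boxes with $a_i<b_i$ for all $i$, and identify a box with the vector $y=(a_1,b_1,\dots,a_d,b_d)$. The boxes contained in a given cell form an open subset of $\mathbb R^{2d}$.

*Choosing a subspace.* Among the cells in which $X$ is dense, choose $\Omega_0$ so that $S=\operatorname{span}\phi(X\cap\Omega_0)$ has least dimension. Every subcell then gives the same span. For each box $y$ in $\Omega_0$, apply Lemma 2.4 on $X\cap\Omega_0$ to obtain a unit vector $\psi(y)\in S$.

Choose a subcell $\Omega_1\subseteq\Omega_0$ and a subspace $V\subseteq S$ such that the boxes with $\psi(y)\in V$ are dense among the boxes in $\Omega_1$. Make this choice with $\dim V$ as small as possible. Clearly $V\ne\{0\}$.

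*Limits of points.* The points whose images have a nonzero projection onto $V$ are dense in $\Omega_1$, because every subcell spans $S$. Apply Lemma 6.1 to these projections, normalized to unit length. We get a subcell $\Omega_2=\prod_iI_i$, a comeager set $G\subseteq\Omega_2$, and a continuous map $\bar\phi$ from $G$ to the unit sphere of $V$. Let $U$ be the span of $\bar\phi(G)$.

*Limits of boxes.* The space $V\cap U^\perp$ is a proper subspace of $V$. By minimality, the boxes with $\psi(y)\in V\cap U^\perp$ are not dense among the boxes in $\Omega_2$. Choose a cell $\Gamma\subseteq\mathbb R^{2d}$ of boxes in $\Omega_2$ that contains none of them. The boxes with $\psi(y)\in V$ are dense in $\Gamma$, and their vectors have nonzero projections onto $U$.

Apply Lemma 6.1 to these normalized projections. We get a subcell $\Gamma'=\prod_i(A_i\times B_i)$, a comeager set $G'\subseteq\Gamma'$, and a continuous map $\bar\psi$ from $G'$ to the unit sphere of $U$. Since all members of $\Gamma'$ are boxes in $\Omega_2$, the intervals $A_i$ and $B_i$ lie in $I_i$, with $A_i$ to the left of $B_i$.

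Put $K(x,y)=\langle\bar\phi(x),\bar\psi(y)\rangle$. Projecting a point vector onto $V$ preserves its inner products with vectors of $V$. Projecting a box vector onto $U$ preserves its inner products with the vectors $\bar\phi(x)$. Moreover, lying in the interior of a box and lying outside it are open conditions on $(x,y)$. Taking the two limits in turn, we find that

$$K(x,y)\ge0\ \text{ if $x$ is interior to $y$},\qquad K(x,y)\le0\ \text{ if $x$ is outside $y$}. \tag{5}$$

*Choosing the grids.* We need dense sets $T_i\subseteq I_i$ with

$$\prod_iT_i\subseteq G,\qquad\prod_i\big((T_i\cap A_i)\times(T_i\cap B_i)\big)\subseteq G'.$$

Enumerate the open subintervals of $I_i$ with rational endpoints as $O_{i1},O_{i2},\dots$. We take $T_i=\{t_{i1},t_{i2},\dots\}$ for a suitable point $(t_{ik})$ of the completely metrizable space $\prod_{i,k}O_{ik}$. The two inclusions amount to countably many requirements. Each says that a tuple of distinct entries $t_{ik}$ avoids one of the meager sets $\Omega_2\setminus G$ and $\Gamma'\setminus G'$. (The entries are distinct because $A_i\cap B_i=\emptyset$.) Each requirement fails on a meager set, so by Baire's theorem all of them can be met.

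On these grids $K$ is a kernel of dimension $\dim U\le D$, by Lemma 6.1. By continuity, the values of $\bar\phi$ on its grid still span $U$. The values of $\bar\psi$ are unit vectors of $U$, so $K$ is nonzero.

*The kernel $-K$ is bordered.* Fix $y$, and fix $x_i\in\{a_i,b_i\}$. If $a_j<x_j<b_j$ for all $j\ne i$, then $x$ is a limit of grid points interior to $y$, and also of grid points outside $y$. By (5) and continuity, $K(x,y)=0$. Such $x$ form a nonempty open set in the remaining variables, so by Lemma 5.2, $K$ vanishes for all values of those variables. Together with (5), this shows that $-K$ is bordered. Theorem 5.5 completes the proof. □

The bound also applies to a deterministic procedure that sees points one at a time and assigns each a permanent feature vector, depending on the points seen so far. Given an enumeration of $\mathbb Q^d$, the procedure defines a map on $\mathbb Q^d$. In dimension below $5^d-2^d$, some box therefore becomes inseparable after finitely many steps.

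## 7 Non-reductions between boxes and halfspaces

The class $R_{SINGLE}$ of [14] consists of the Boolean cubes with one vertex removed. Each of its concepts is cut out of the cube by a halfspace. Since $R_{SINGLE}\not\sqsubseteq R_\Box$ [14, Theorem 8.13], we have $R_{HS}\not\sqsubseteq R_\Box$. The two classes are in fact incomparable.

**Corollary 7.1** *$R_\Box\not\sqsubseteq R_{HS}$ and $R_{open}\not\sqsubseteq R_{HS}$, even if (1) is required only for words with rational entries. However, on every finite set of words, (1) can be satisfied by transformations of linear length.*

**Proof:** By Lemma 2.3 and Theorem 6.2, a word transformation must send rational words of length $d$ to words of length at least $5^d-2^d-1$ when $s=2d$ and $n=d$.

For a finite set of words, apply Theorem 3.1 to each length separately, and absorb the constant feature into the threshold. Words of different lengths receive images of different lengths, so they do not interfere. □

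The applications of Corollary 8.10 in [14] all use a finite set of words as the witness of non-reducibility. By Corollary 7.1, finite witnesses do not suffice in general.

For closed boxes over all the reals there is a second obstruction. Unlike Theorem 6.2, it depends on the labels of boundary points.

**Theorem 7.2** *There is no map $\phi:\mathbb R^2\to\mathbb R^D$, for any finite $D$, under which every closed box is the preimage of an open or closed halfspace.*

**Proof:** By adding a constant feature, assume that the halfspaces are homogeneous. Let $m=D+2$, and for $0<t<1$ put $\Phi(t)=(\phi(t,1),\dots,\phi(t,m))$.

There are a number $t$ and a sequence $t_n<t$ with $\Phi(t_n)\to\Phi(t)$. Otherwise we could assign to each $t$ a member of a countable base of open sets that contains $\Phi(t)$ but no $\Phi(t')$ with $t'<t$. This assignment would be injective on an uncountable set.

For $k=1,\dots,m$, let $w_k$ represent the box $[t,1]\times[k,m+1]$. The points $(t_n,j)$ lie outside this box. Hence $\langle\phi(t,j),w_k\rangle\le0$ for all $j$. The point $(t,k)$ belongs to the box, so the halfspace is closed. It follows that $\langle\phi(t,j),w_k\rangle$ is zero for $j\ge k$ and negative for $j<k$. This matrix has rank $m-1>D$, a contradiction. □

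Open boxes escape this obstruction by Theorem 4.2. We now show that the irregular features used there cannot be avoided. The parity argument below is the classical reason why one polynomial inequality cannot define a quadrant. (See [11] for related limitations on conjunctions of threshold functions.)

**Lemma 7.3** *For $d\ge2$, no separating map on $\mathbb R^d$ is real analytic on a nonempty open set.*

**Proof:** By fixing the other coordinates, assume $d=2$. Suppose that $\phi$ is analytic on a cell, which we may take to contain the origin. Apply Lemma 2.4 on this cell to the box $[0,1]^2$. We obtain an analytic function $h$, not identically zero, which near the origin is nonnegative on the first quadrant and nonpositive elsewhere.

Near the origin, write $h=x_1^kh_1$ with $h_1(0,\cdot)$ not identically zero. Choose a small $\epsilon>0$ with $h_1(0,\pm\epsilon)\ne0$. Along $x_2=\epsilon$, the function $h$ changes sign at $x_1=0$, so $k$ is odd. Along $x_2=-\epsilon$ it does not change sign, so $k$ is even. □

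**Theorem 7.4** *$R_{rect}\sqsubseteq R_{HS}$. For unit-cost algorithms with arithmetic operations and comparisons, $R_{rect}\not\trianglelefteq R_{HS}$.*

**Proof:** Theorem 4.2 gives a free reduction into $\mathbb R^{50}$. Words whose length is not two are sent to a word of length one, and empty rectangles are sent to any halfspace of $\mathbb R^2$.

Suppose that some word transformation $f$ is computable in polynomial time. The running time of $f(x,4,2)$ is then bounded by a constant on $\mathbb R^2$, so there are finitely many computation paths. The inputs that follow a given path form a semialgebraic set. One of these sets has nonempty interior, and there the outputs are rational functions of $x$. By Lemma 2.3 we obtain a separating map that is analytic on a nonempty open set. This contradicts Lemma 7.3. □

## 8 Conclusion

Fixing the feature map before the sample raises the dimension needed for boxes from linear to $\Theta(5^d)$. The lower bound concerns exact separation on domains of unbounded precision. It does not apply when a bound on the precision is known in advance, since Theorem 3.1 then takes over. For the same reason, the size of an inseparable sample cannot be bounded independently of the map.

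Several problems remain. Does $D(d)/5^d$ converge, and if so, to which number in $[1,2]$? In the plane we know only that $21\le D(2)\le50$. For maps with a given modulus of continuity, how much precision does an inseparable sample need?

Theorem 7.4 relies on the algebraic nature of computation over the reals. It would be interesting to separate $\sqsubseteq$ from $\trianglelefteq$ on two equally natural Boolean classes.

Finally, the count of double roots in Section 5 suggests the following generalization.

**Conjecture** For each fixed $k$, consider the products of $d$ sets, each a union of at most $k$ intervals. The least dimension of a map on $\mathbb R^d$ that linearly separates all finite samples labeled by such products is $\Theta((4k+1)^d)$.
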